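\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}^1}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Step Size Thresholds for Preconditioned\\ Hamiltonian Monte Carlo on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pidstrigach (2020) proved that adjusted preconditioned Hamiltonian Monte Carlo (pHMC) contracts in the 1-Wasserstein distance on a ball of radius $R$ if the step size is $h\lesssim R^{-2}$. We find the optimal restrictions in the same setting: a strongly monotone preconditioned force, a fixed short integration time and a small deterministic step size. For potentials with bounded derivatives of orders $2,\dots,k$, where $k\ge3$, the worst-case threshold for one-step contraction is $h\asymp R^{-\max\{3/2,\,k/(k-2)\}}$. In particular no coupling improves on $R^{-2}$ in the case $k=4$ treated there. For $k=2$, contraction can fail on a fixed ball for all small $h$. Convergence has a different threshold. For large $R\le1/h$, the worst-case Wasserstein mixing time from the ball, at accuracy one, lies between $c\exp(ch^{k-1}R^k)$ and $K\exp(Kh^{k-1}R^k)\log R$. For each $k$, both lower bounds are attained by a single, arbitrarily small potential that resonates with the integrator in the high modes of the prior.

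\medskip\noindent\textbf{Keywords and phrases:} Hamiltonian Monte Carlo; Hilbert spaces; Wasserstein contraction; mixing time; lower bounds; numerical resonance.
\end{abstract}

\section{Introduction}

\subsection{Preconditioned HMC}
The pHMC algorithm of \citet{beskos} samples a measure
\[
\mathrm{d}\pi(q)\propto\exp(-\Phi(q))\dd\pi_0(q),\qquad\pi_0=\mathcal N(0,C),
\]
on a Hilbert space. An iteration draws a velocity from $\pi_0$ and follows a Hamiltonian flow for time $T$. \emph{Exact} pHMC uses the flow itself. \emph{Adjusted} pHMC uses a splitting integrator with step size $h$, followed by a Metropolis step, and costs about $T/h$ gradient evaluations per iteration.

\subsection{Step Size and Radius}
The step size of pHMC need not shrink with the dimension, but the known bounds require it to shrink with the norm of the state. \citet{pid} assumes that the preconditioned force is $\zeta$-strongly monotone and $(1+L)$-Lipschitz, that $\Phi$ has bounded derivatives of orders two to four, and that $T^2\lesssim\zeta/(1+L)^2$. Theorem 3.1 of that paper shows that exact pHMC contracts globally, at a rate of order $\zeta T^2$. Theorem 3.2 gives the same rate for adjusted pHMC on a ball of large radius $R$, provided $h\lesssim R^{-2}$.

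The proof uses one particular coupling and one particular bound on the energy error. We ask whether $R^{-2}$ is needed for contraction, whether it is needed for fast convergence, and what the four derivatives are for.

\subsection{Prior Work}
The method of \citet{pid} comes from \citet{bez}. For adjusted HMC on $\mathbb R^d$, they prove contraction when $h\lesssim(R^2+d)^{-1}$ and a Lyapunov condition when $h^2R^3$ is small. Earlier, \citet{eberle} proved contraction on balls for semi-implicit MALA, which is pHMC with a single integration step, with a step size polynomially small in $R$. Exact pHMC without convexity is treated by \citet{be} and \citet{ghm}, who need only a Lipschitz gradient for regularity. The former suggest that the adjusted chain could be handled under additional regularity. \citet{bo} bound mixing times of adjusted chains by localizing to a region of high acceptance.

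Lower bounds for Metropolized samplers in terms of the dimension and the condition number were proved by \citet{chewi} and \citet{lst}, using oscillating perturbations of Gaussians. \citet{bj} turn small acceptance probabilities into Wasserstein lower bounds. We know of no earlier work that determines the optimal dependence on $R$ for pHMC.

\subsection{Placement of this Work}
We prove matching upper and lower bounds for potentials with bounded derivatives of orders $2,\dots,k$. With the prior, $T$ and the regularity constants fixed, the largest step sizes that work for all such potentials have the following orders.
\begin{center}
\begin{tabular}{l|ccccc}
 & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k\ge6$\\\hline
one-step contraction on the ball & none & $R^{-3}$ & $R^{-2}$ & $R^{-5/3}$ & $R^{-3/2}$\\
fast mixing from the ball & $R^{-2}$ & $R^{-3/2}$ & $R^{-4/3}$ & $R^{-5/4}$ & $R^{-k/(k-1)}$
\end{tabular}
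\end{center}
In the second row, the mixing time at fixed accuracy is $O(\log R)$ at the stated step size. It can be exponential in a power of $R$ once the step size is larger by any power of $R$.

So the restriction $R^{-2}$ is optimal for contraction, whereas convergence needs only $R^{-4/3}$ under the same assumptions. For $k\le4$ the thresholds are also attained by potentials $\int_0^1G(q(s))\dd s$ over the Brownian bridge, with $G$ depending on $h$. Finally, we show that the restriction on $T$ is of optimal order for one-step contraction. The longer times allowed by \citet{cv} for Euclidean gradients are therefore not available for contraction in the norm used here.

The examples use a feature of infinite dimensions. In a mode of very small prior variance, neither the random velocity nor the potential visibly moves the trajectory, so the points visited by the integrator are known in advance. The energy error in that mode does not become small. It tends to the error of a trapezoidal rule, which we make large by putting small bumps at the nodes. Bumps adapted to the nodes are a classical tool for lower bounds in quadrature, see \citet{novak}.

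\section{Preliminaries}

\subsection{Assumptions}
Let $(\phi_j)_{j\ge1}$ be an orthonormal basis of a Hilbert space $\Hs$ with $C\phi_j=\lambda_j^2\phi_j$, where $\lambda_j\asymp j^{-\kappa}$ and $\kappa>\frac12$. Fix $0\le l<\kappa-\frac12$. The state space $\Hs^l$ is the Hilbert space with orthonormal basis $e_j=j^{-l}\phi_j$. Norms, inner products, gradients and the Wasserstein distance $\W$ all refer to $\Hs^l$, and $B_R$ is the closed centred ball of radius $R$.

On $\Hs^l$ the prior has covariance $S$, where $Se_j=\sigma_j^2e_j$ and $\sigma_j=j^l\lambda_j$. Note that $\sum_j\sigma_j^2<\infty$. The term written $C\D\Phi$ in \citet{pid} equals $S\nabla\Phi$.

Fix an integer $k\ge2$, constants $L,M>0$ and $\zeta\in(0,1)$, and a function $\Gamma\ge0$.

\begin{assumption}\label{a:smooth}
$\Phi$ is $k-1$ times Fr\'echet differentiable, $\D\Phi,\dots,\D^{k-1}\Phi$ are $M$-Lipschitz, and $\norm{\nabla\Phi(0)}\le M$. Moreover $\Phi(q)\ge\Phi(0)-\Gamma(t)-t\norm q^2$ for all $q$ and all $t>0$.
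\end{assumption}

\begin{assumption}\label{a:mono}
$S\nabla\Phi$ is $L$-Lipschitz, and for all $x,y$,
\[
\norm{x-y}^2+\ip{S\nabla\Phi(x)-S\nabla\Phi(y)}{x-y}\ge\zeta\norm{x-y}^2.
\]
\end{assumption}

\begin{assumption}\label{a:time}
The time $T>0$ is fixed with $(1+L)^2T^2\le\zeta$, and $h=T/n$ for an integer $n$.
\end{assumption}

Let $\F_k$ be the class of potentials satisfying Assumptions \ref{a:smooth} and \ref{a:mono}. The potentials of \citet{pid} belong to $\F_4$ for suitable constants. Any smooth $\Phi\ge0=\Phi(0)$ whose derivatives of orders $1,\dots,k$ are uniformly small enough belongs to $\F_k$. Assumption \ref{a:time} is in force everywhere except in Proposition \ref{p:time}. It implies $T<1$, so $\cos T>0.54$.

The letters $c,K,h_0,R_0$ denote positive constants that may change from line to line. They depend only on the prior, on $l,k,L,M,\zeta,\Gamma,T$, and in Theorem \ref{t:lower} on $\eta$. They never depend on $h$ or $R$.

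By Jensen's inequality, $\int e^{\Phi(0)-\Phi}\dd\pi_0\ge c$. Fernique's theorem and Assumption \ref{a:smooth} then give
\begin{equation}\label{e:tails}
\pi_0(\norm q>t)+\pi(\norm q>t)\le Ke^{-ct^2}.
\end{equation}

\subsection{The Adjusted pHMC Algorithm}
Start from $(q_0,v_0)=(x,v)$ and write $g_i=\nabla\Phi(q_i)$. A step of the integrator consists of a half kick, a rotation by the angle $h$ and another half kick:
\begin{equation}\label{e:int}
\begin{aligned}
q_{i+1}&=\cos(h)q_i+\sin(h)\big(v_i-\tfrac h2Sg_i\big),\\
v_{i+1}&=-\sin(h)q_i+\cos(h)\big(v_i-\tfrac h2Sg_i\big)-\tfrac h2Sg_{i+1}.
\end{aligned}
\end{equation}
Let $\sum''$ denote a sum over $0\le i\le n$ whose two end terms are halved. The energy error is
\begin{equation}\label{e:dH}
\Delta H(x,v)=\Phi(q_n)-\Phi(q_0)-h\sum\nolimits''\ip{g_i}{v_i}+\tfrac{h^2}8\big(\ip{g_0}{Sg_0}-\ip{g_n}{Sg_n}\big).
\end{equation}
Put $\alpha(x,v)=\min\{1,e^{-\Delta H(x,v)}\}$. A transition draws $v\sim\pi_0$ and an independent uniform $U\in[0,1]$. It moves to $q_n(x,v)$ if $U\le\alpha(x,v)$ and otherwise stays at $x$. We write $P$ for the kernel, $(X_m)$ for the chain and $\bar\alpha(x)=\E\alpha(x,v)$. Under Assumption \ref{a:smooth}, $\pi P=\pi$ \citep{beskos}. Two chains are \emph{synchronously coupled} if they share $v$ and $U$.

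\section{Step Size Thresholds for pHMC}

\subsection{Statement of the Results}
Define the contraction coefficient and the mixing time of $B_R$ by
\[
\rho(R)=\sup_{\substack{x,y\in B_R\\x\ne y}}\frac{\W(\delta_xP,\delta_yP)}{\norm{x-y}},\qquad
\tau(R,\varepsilon)=\inf\Big\{m:\sup_{x\in B_R}\W(\delta_xP^m,\pi)\le\varepsilon\Big\}.
\]
Both are nondecreasing in $R$. A lower bound on $\rho$ applies to every coupling. Set
\[
\gamma=\tfrac14\zeta T^2,\qquad\Lambda(R)=h^2R^3+h^{k-2}R^k,\qquad\En(R)=h^{k-1}R^k.
\]

\begin{theorem}\label{t:lower}
For every $k\ge2$ and $\eta>0$ there is a smooth $\Phi\in\F_k$, with $0\le\Phi\le\eta$ and $\norm{\D^j\Phi}\le\eta$ for $1\le j\le k$, such that for all $h\le h_0$ and all $R_0\le R\le1/h$,
\[
\rho(R)\ge c\Lambda(R)-1\qquad\text{and}\qquad\tau(R,1)\ge c\,e^{c\En(R)}.
\]
\end{theorem}

The potential depends on neither $h$ nor $R$. The next theorem shows that both bounds have the right form.

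\begin{theorem}\label{t:upper}
Let $\Phi\in\F_k$, $h\le h_0$ and $R\ge2$.
\begin{enumerate}[(i)]
\item $\rho(R)\le1-\gamma+K\Lambda(R)$.
\item If $R\le1/h$ and $\exp(-ch^{-1/2})\le\varepsilon\le1$, then $\tau(R,\varepsilon)\le Ke^{K\En(R)}\log(R/\varepsilon)$.
\end{enumerate}
\end{theorem}

Applying Theorem \ref{t:lower} at the radius $\min\{R,1/h\}$, together with Theorem \ref{t:upper}(i), gives the threshold for contraction.

\begin{corollary}
Let $h\le h_0$ and $R\ge R_0$. For $k\ge3$ put $a_k=\max\{\frac32,\frac k{k-2}\}$. If $h\le cR^{-a_k}$, then $\rho(R)\le1-\gamma/2$ for every $\Phi\in\F_k$. If $h\ge KR^{-a_k}$, or if $k=2$, then $\rho(R)>1$ for the potential of Theorem \ref{t:lower}.
\end{corollary}

\begin{remark}
For the potential of Theorem \ref{t:lower}, the gradient-free pCN algorithm accepts every proposal with probability at least $e^{-\eta}$. The traps are caused by the use of the gradient.
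\end{remark}

The numerical experiments of \citet{pid} include integral functionals of a Brownian bridge. For such potentials the effective value of $k$ is set by the norm, however smooth the integrand is.

\begin{theorem}\label{t:path}
Let $\pi_0$ be the Brownian bridge measure on $\Hs=L^2([0,1])$, let $k\in\{2,3,4\}$ and $l=\frac12-\frac1k$. For each $h\le h_0$ there is $G_h\in C_c^\infty(\mathbb R)$, with every derivative bounded uniformly in $h$, such that $\Phi(q)=\int_0^1G_h(q(s))\dd s$ belongs to $\F_k$ and
\begin{align*}
\rho(R)&\ge c\Lambda(R)-1&&\text{for }R_0\le R\le h^{-1+1/k},\\
\tau(R,1)&\ge c\,e^{c\En(R)}&&\text{for }R_0\le R\le h^{-1+1/(2k)}.
\end{align*}
\end{theorem}

The last result concerns $T$. Let $\rho_{\rm ex}$ be the contraction coefficient of exact pHMC on all of $\Hs^l$. The largest time allowed in \citet{pid} gives $\rho_{\rm ex}\le1-\zeta^2/(27(1+L)^2)$.

\begin{proposition}\label{p:time}
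There are $K,L_0$, depending only on $S$, with the following property. For all $L\ge L_0$, $\zeta\in(0,1)$ and $T>0$ there is a convex quadratic $\Phi\ge0$, with $L$-Lipschitz gradient and satisfying Assumption \ref{a:mono}, for which $\rho_{\rm ex}\ge1-K\zeta^2/L^2$. If $T^2\ge K\zeta/L^2$, then $\rho_{\rm ex}\ge1$.
\end{proposition}

\subsection{Proofs}

\subsubsection{Bounds for the Dynamics and the Energy Error}
Let $\Phi\in\F_k$. We first show that proposals contract everywhere, using only Assumptions \ref{a:mono} and \ref{a:time}, and collect some growth bounds. Write $d_i=q_{i+1}-q_i$ for the trajectory from $(x,v)$, and $\tilde q_i,\tilde d_i$ for the one from $(y,v)$.

\begin{lemma}\label{l:dyn}
We have $\norm{q_n-\tilde q_n}\le(1-\gamma)\norm{x-y}$. With $r=1+\norm x+\norm v$,
\begin{gather}
\norm{q_i}\le Kr,\qquad\norm{d_i}\le Khr,\qquad\norm{d_i-d_{i-1}}\le Kh^2r,\label{e:growth}\\
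\norm{q_i-\tilde q_i}+h^{-1}\norm{d_i-\tilde d_i}+h^{-2}\norm{(d_i-d_{i-1})-(\tilde d_i-\tilde d_{i-1})}\le K\norm{x-y}.\label{e:diff}
\end{gather}
Furthermore,
\begin{equation}\label{e:inward}
\norm{q_n(x,v)}\le(1-\gamma)\norm x+K(1+\norm v),\qquad\norm{q_n(x,v)-q_n(x,0)}\le2\norm v.
\end{equation}
\end{lemma}

\begin{proof}
Let $F(q)=\frac{2-2\cos h}{h^2}q+\frac{\sin h}hS\nabla\Phi(q)$. Eliminating the velocities from \eqref{e:int} gives
\begin{equation}\label{e:rec}
d_0=\sin(h)v-\tfrac{h^2}2F(q_0),\qquad d_i-d_{i-1}=-h^2F(q_i).
\end{equation}
For $h\le1$ we have $\frac56\le\frac{\sin h}h\le\frac{2-2\cos h}{h^2}\le1$. So $F$ is Lipschitz with constant $\bar L=1+L$ and strongly monotone with constant $\zeta'=\frac56\zeta$.

For $x\ne y$ put $z_j=(q_j-\tilde q_j)/\norm{x-y}$, $z_{-1}=z_1$, $a_j=\norm{z_j}^2$ and $t_j=jh$. Suppose that $a_j\le1$ for $0\le j\le i$, where $i<n$. For these $j$, \eqref{e:rec} gives $\norm{z_{j+1}-z_j}\le\bar Lh^2(j+\frac12)$. Hence $\norm{z_j-z_0}\le\bar Lt_j^2/2$ and $a_j\ge1-\bar Lt_j^2$. It follows that
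\begin{align*}
a_{j+1}-2a_j+a_{j-1}&=2\ip{z_j}{z_{j+1}-2z_j+z_{j-1}}+\norm{z_{j+1}-z_j}^2+\norm{z_j-z_{j-1}}^2\\
&\le h^2\big(-2\zeta'+4\bar L^2t_j^2+\tfrac12\bar L^2h^2\big).
\end{align*}
The right side is at most the second difference of $1-\zeta't_j^2+\frac13\bar L^2t_j^4$. Both sequences equal $1$ at $j=0$ and are symmetric there. Summing twice and using Assumption \ref{a:time},
\[
a_{i+1}\le1-\zeta't_{i+1}^2+\tfrac13\bar L^2t_{i+1}^4\le1-\tfrac12\zeta t_{i+1}^2.
\]
By induction this holds up to $t_n=T$. This proves the contraction, and \eqref{e:diff} follows from \eqref{e:rec}.

Summing \eqref{e:rec} twice gives $\max_i\norm{q_i}\le\norm x+T\norm v+\frac{T^2}2(\bar L\max_i\norm{q_i}+K)$. Since $\bar LT^2\le1$, we obtain \eqref{e:growth}. The same argument for $q_i(x,v)-q_i(x,0)$ gives the second bound in \eqref{e:inward}. The first follows from the contraction with $y=0$.
\end{proof}

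For $k=4$, the next lemma replaces the bound $h^2r^3$ on the energy error in \citet{pid} by $h^2r^2+h^3r^4$. The gain comes from cancellation between consecutive steps.

\begin{lemma}\label{l:energy}
With $r=1+\norm x+\norm y+\norm v$,
\begin{align*}
|\Delta H(x,v)|&\le K(h^2r^2+h^{k-1}r^k),\\
|\Delta H(x,v)-\Delta H(y,v)|&\le K(h^2r^2+h^{k-2}r^{k-1})\norm{x-y}.
\end{align*}
The same bounds hold for $1-\alpha(x,v)$ and $|\alpha(x,v)-\alpha(y,v)|$ respectively.
\end{lemma}

\begin{proof}
For a function $\psi$ on $[0,1]$ let $\mathcal T(\psi)=\psi(1)-\psi(0)-\frac12(\psi'(0)+\psi'(1))$. Put $\psi_i(s)=\Phi(q_i+sd_i)$. By \eqref{e:int},
\[
v_i=\frac{d_i}{\sin h}+\tan(\tfrac h2)q_i+\tfrac h2Sg_i,\qquad
v_{i+1}=\frac{d_i}{\sin h}-\tan(\tfrac h2)q_{i+1}-\tfrac h2Sg_{i+1}.
\]
Inserting this into each step of \eqref{e:dH} yields
\begin{equation}\label{e:trap}
\Delta H=\frac h{\sin h}\sum_{i=0}^{n-1}\mathcal T(\psi_i)+V(q_n)-V(q_0),
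\end{equation}
where
\[
V(q)=\big(1-\tfrac h{\sin h}\big)\Phi(q)+\tfrac h2\tan(\tfrac h2)\ip{\nabla\Phi(q)}q+\tfrac{h^2}8\ip{\nabla\Phi(q)}{S\nabla\Phi(q)}.
\]
(For $n=1$ this corresponds to Proposition 1.3 of \citet{eberle}.) By Lemma \ref{l:dyn}, the term $V(q_n)-V(q_0)$ is bounded by $Kh^2r^2$. It changes by at most $Kh^2r\norm{x-y}$ when $x$ is replaced by $y$.

For $\psi\in C^m$ with $m\ge2$, the Euler--Maclaurin formula with Bernoulli polynomials $\mathsf B_j$ reads
\begin{equation}\label{e:EM}
\mathcal T(\psi)=-\sum_{j=2}^{m-1}\frac{\mathsf B_j(0)}{j!}\big(\psi^{(j)}(1)-\psi^{(j)}(0)\big)+\frac{(-1)^{m-1}}{(m-1)!}\int_0^1\mathsf B_{m-1}\psi^{(m)}\dd s.
\end{equation}
Since $\mathsf B_{m-1}$ has mean zero, the last term is bounded by $K\operatorname{osc}\psi^{(m)}$. For $m=1$ we have $|\mathcal T(\psi)|\le\operatorname{osc}\psi'$ directly. We take $m=k-1$ and put $\theta=hr$.

We have $\psi_i^{(j)}(s)=\D^j\Phi(q_i+sd_i)[d_i,\dots,d_i]$. So \eqref{e:growth} gives $\operatorname{osc}\psi_i^{(k-1)}\le K\theta^k$, and $|\psi_i^{(j)}|\le K\theta^j$ for $2\le j\le k-2$. For these $j$, the jump at a node is
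\begin{equation}\label{e:jump}
\psi_i^{(j)}(0)-\psi_{i-1}^{(j)}(1)=\sum_{a=0}^{j-1}\D^j\Phi(q_i)\big[d_i-d_{i-1},d_i^{\otimes a},d_{i-1}^{\otimes(j-1-a)}\big],
\end{equation}
which is bounded by $Kh\theta^j$. When \eqref{e:EM} is summed over $i$, the boundary terms telescope up to these jumps. As $n\le1/h$,
\[
\Big|\sum_i\mathcal T(\psi_i)\Big|\le K\sum_{j=2}^{k-2}\theta^j+K\theta^k/h\le K(\theta^2+\theta^k/h).
\]
This proves the first bound.

For the second, apply the same argument to $\psi_i-\tilde\psi_i$. In each multilinear expression we exchange one factor at a time and use \eqref{e:growth} and \eqref{e:diff}. This gives
\[
|\psi_i^{(j)}-\tilde\psi_i^{(j)}|\le K\theta^j\norm{x-y},\qquad1\le j\le k-1,
\]
where for $j=1$ we use $\norm{\nabla\Phi}\le Kr$ along the segments. In the same way, \eqref{e:jump} changes by at most $Kh\theta^j\norm{x-y}$. Hence $|\sum_i\mathcal T(\psi_i-\tilde\psi_i)|\le K(\theta^2+\theta^{k-1}/h)\norm{x-y}$.

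The last claim holds because $t\mapsto\min\{1,e^{-t}\}$ is $1$-Lipschitz.
\end{proof}

By \eqref{e:tails}, for $R\ge1$ and $x,y\in B_R$ the lemma implies
\begin{equation}\label{e:L2}
\E\big[(1+\norm v)^2|\alpha(x,v)-\alpha(y,v)|^2\big]^{1/2}\le K\frac{\Lambda(R)}R\norm{x-y}.
\end{equation}

\subsubsection{Proofs of the Lower Bounds}
An accepted move from the sphere of radius $R$ typically travels inwards by a distance of order $R$. A difference between two acceptance rates is therefore magnified by a factor of order $R$, whichever coupling is used.

\begin{lemma}\label{l:crit}
Let $\Phi\in\F_k$.
\begin{enumerate}[(i)]
\item For each $c_1>0$ there are $p_0,R_1>0$ such that the following holds. Let $\norm x\le\norm y=R$ with $R\ge R_1$, and let $\mu\in(0,1]$ satisfy $\mu\ge c_1\norm{x-y}\Lambda(R)/R$. If
\[
\Prob\big(\Delta H(x,v)\ge\mu\text{ and }\Delta H(y,v)\le\mu/2\big)\ge1-p_0,
\]
then $\rho(R)\ge\gamma c_1\Lambda(R)/16-1$.
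\item If $R\ge R_0$ and $R/2\le\norm x\le R$, then $\tau(R,1)\ge1/(2\bar\alpha(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\alpha_x=\alpha(x,v)$. On the given event, $\alpha_y-\alpha_x\ge e^{-\mu/2}-e^{-\mu}\ge\mu/6$. By Cauchy--Schwarz and \eqref{e:L2}, its complement contributes at most $K\sqrt{p_0}\,\mu/c_1$ to $\E|\alpha_y-\alpha_x|$. For small $p_0$ we get $\bar\alpha(y)-\bar\alpha(x)\ge\mu/8$.

Test $\delta_xP-\delta_yP$ against the $1$-Lipschitz function $\norm\cdot$. This gives
\begin{align*}
\W(\delta_xP,\delta_yP)\ge{}&\E\big[\alpha_x(\norm{q_n}-\norm{\tilde q_n})+(1-\alpha_x)(\norm x-\norm y)\big]\\
&+\E\big[(\alpha_y-\alpha_x)(\norm y-\norm{q_n(y,v)})\big].
\end{align*}
The first expectation is at least $-\norm{x-y}$. In the second, replacing $q_n(y,v)$ by $q_n(y,0)$ costs at most $K\mu/c_1$, by \eqref{e:inward} and \eqref{e:L2}. Also $\norm y-\norm{q_n(y,0)}\ge\gamma R-K$. For large $R_1$ we conclude that $\W(\delta_xP,\delta_yP)\ge\gamma R\mu/16-\norm{x-y}$. Now divide by $\norm{x-y}$.

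(ii) If $m\bar\alpha(x)\le\frac12$, the chain is still at $x$ after $m$ steps with probability at least $\frac12$. Then $\W(\delta_xP^m,\pi)\ge R/4-\int\norm q\dd\pi$, which exceeds $1$ for $R\ge R_0$ by \eqref{e:tails}.
\end{proof}

We next construct one-dimensional profiles with a large energy error. For a smooth $f:\mathbb R\to\mathbb R$ let
\[
Q_f(r)=f(r\cos T)-f(r)+h\sum\nolimits''r\sin(ih)f'(r\cos(ih)).
\]
This is \eqref{e:dH}, without its last term, along the free rotation from $(r,0)$. It is stable under perturbation of the trajectory. Suppose that $|f'|,|f''|\le K$, that $r\ge1$, and that each $(u_i,p_i)\in\mathbb R^2$ is within distance $\beta\le1$ of $(r\cos(ih),-r\sin(ih))$. Then
\begin{equation}\label{e:pert}
\Big|f(u_n)-f(u_0)-h\sum\nolimits''f'(u_i)p_i-Q_f(r)\Big|\le Kr\beta.
\end{equation}

\begin{lemma}\label{l:profile}
Let $h\le h_0$, $R_0\le R\le1/h$ and $w=\frac14hR\sin(T/4)$. There are two smooth functions $f\ge0$, called the comb and the tooth, with the following properties. Both are supported in $[R/2,R]$, have derivatives of orders $0,\dots,k$ bounded by $K$, and satisfy $Q_f(R)=0$. Moreover:
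\begin{enumerate}[(i)]
\item for the comb, $Q_f(R-s)\ge c\,h^{k-2}R^{k-1}s$ whenever $0\le s\le w/2$;
\item for the tooth, $Q_f(R-2)\ge c\,h^2R^2$ provided $hR\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $b:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $b(t)=1-t^2/2$ for $|t|\le\frac12$.

(i) Assume $n\ge4$, let $I=\{i:n/2\le i\le n-1\}$, and put
\begin{equation}\label{e:comb}
f(u)=w^k\sum_{i\in I}b\Big(\frac{u-R\cos(ih)}w\Big).
\end{equation}
For $i\in I$, the node $R\cos(ih)$ is at distance at least $hR\sin(T/4)=4w$ from every other node $R\cos(jh)$, $0\le j\le n$. So the bumps are disjoint and lie in $[R\cos T,R]$. Since $w\le1$, we have $|f^{(j)}|\le Kw^{k-j}\le K$ for $j\le k$.

Replacing $R$ by $R-s$ moves each node by at most $w/2$. For $i\notin I$, including $i=0$ and $i=n$, the function $f$ vanishes near the new node. For $i\in I$ we have $f'((R-s)\cos(ih))=w^{k-2}s\cos(ih)$. Thus
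\[
Q_f(R-s)=w^{k-2}s(R-s)\;h\sum_{i\in I}\sin(ih)\cos(ih).
\]
The Riemann sum at the end is at least $c$, which proves the claims for the comb.

(ii) Put $r=R-2$ and $f(u)=b(u-r\cos T)$. For large $R_0$ the support lies in $[R/2,R]$. All nodes $R\cos(ih)$ exceed $r\cos T+1$, so $Q_f(R)=0$.

On $[0,T]$, the function $\psi(t)=f(r\cos t)$ vanishes outside $[T-K/R,T]$. It satisfies $|\psi^{(4)}|\le KR^4$ and $\psi''(T)=-r^2\sin^2T$. Applying \eqref{e:EM} with $m=4$ on each time step gives
\[
Q_f(r)=-\frac{h^2}{12}\big(\psi''(T)-\psi''(0)\big)+O\Big(h^3\int_0^T|\psi^{(4)}|\dd t\Big)=\frac{h^2r^2\sin^2T}{12}+O(h^3R^3).\qedhere
\]
\end{proof}

We now give each profile a high mode of its own.

\begin{proof}[Proof of Theorem \ref{t:lower}]
\emph{The potential.} Consider all triples $\iota=(h,R,f)$ in which $h=T/n\le h_0$, the radius $R\in[R_0,1/h]$ is a power of two, and $f$ is the corresponding comb or tooth. There are countably many. Since $\sigma_j\to0$, we can assign to them distinct indices $j=j(\iota)$ with
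\[
\sigma_j\le\beta^2,\qquad\beta=h^{k+3}.
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$. With $q^\perp=q-\ip q{e_j}e_j$, define
\[
\Phi_\iota(q)=f(\ip q{e_j})\,\chi\big(\norm{q^\perp}^2/R^2\big),\qquad\Phi=\eta'\sum_\iota\Phi_\iota.
\]
The derivatives of $\Phi_\iota$ of orders $0,\dots,k$ are bounded uniformly in $\iota$. On the support of $\Phi_\iota$, coordinate $j(\iota)$ exceeds every other coordinate by at least $R/4$. Hence the supports are separated by a fixed positive distance, and locally at most one term is nonzero. For a small constant $\eta'>0$, the potential $\Phi$ is smooth, lies in $\F_k$ and has the required bounds.

\emph{The energy error.} Fix $\iota$ and consider the event $\Omega=\{\norm v\le R/8,\ |\ip v{e_j}|\le\beta\}$. Since $1/\beta\ge R$,
\[
\Prob(\Omega^c)\le Ke^{-cR^2}+2e^{-1/(2\beta^2)}\le Ke^{-cR^2}.
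\]
Let $r\in[R/2,R]$. On $\Omega$, first run \eqref{e:int} from $(re_j,v)$ with the simpler potential $\eta'f(\ip q{e_j})$. Then $q_i^\perp=\sin(ih)v^\perp$. In the plane of the $j$th position and velocity, the rotations are isometries and the kicks add up to at most $K\sigma_j^2\le\beta$. So these two coordinates stay within $2\beta$ of $(r\cos(ih),-r\sin(ih))$.

The trajectory therefore lies in the open set $\{\ip q{e_j}>R/4,\ \norm{q^\perp}<R/8\}$. On this set $\Phi$ equals the simpler potential, so the trajectory is also that of $\Phi$. By \eqref{e:dH}, \eqref{e:pert} and $R\le1/h$,
\begin{equation}\label{e:approx}
|\Delta H(re_j,v)-\eta'Q_f(r)|\le KR\beta\le Kh^{k+2}\qquad\text{on }\Omega.
\end{equation}
By monotonicity in $R$, it suffices to prove the theorem when $R$ is a power of two.

\emph{Contraction.} Take $y=Re_j$ and $x=(R-s)e_j$, with the profile and $s$ chosen as follows.
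\begin{itemize}
\item If $h^{k-2}R^k\ge h^2R^3$, use the comb with $s=\min\{w/2,\,h^{2-k}R^{1-k}\}$, and put $\mu=c\,h^{k-2}R^{k-1}s$.
\item Otherwise $(hR)^{k-3}<h$. As $hR\le1$, this forces $k\ge4$ and $hR<h^{1/(k-3)}$, which is small. Use the tooth with $s=2$, and put $\mu=c\,h^2R^2$.
\end{itemize}
In both cases, if $c$ is small, then $\mu\le1$ and $\eta'Q_f(R-s)\ge2\mu$. Also $\mu\ge c_1s\Lambda(R)/R$ and $\mu\ge c_1h^k$ for a constant $c_1>0$. For small $h_0$ the error in \eqref{e:approx} is thus below $\mu/2$. Since $Q_f(R)=0$, on $\Omega$ we have $\Delta H(x,v)\ge\mu$ and $\Delta H(y,v)\le\mu/2$. For large $R$, Lemma \ref{l:crit}(i) gives $\rho(R)\ge c\Lambda(R)-1$.

\emph{Mixing.} Use the comb and $x=(R-w/2)e_j$. On $\Omega$ we have $\Delta H(x,v)\ge c\En(R)-1$. Since $\En(R)\le R$,
\[
\bar\alpha(x)\le e^{1-c\En(R)}+Ke^{-cR^2}\le Ke^{-c\En(R)}.
\]
Lemma \ref{l:crit}(ii) completes the proof.
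\end{proof}

On path space, the role of a high mode is played by a tall, narrow spike near an endpoint, where the bridge is pinned.

\begin{proof}[Proof of Theorem \ref{t:path}]
Here $\phi_j(s)=\sqrt2\sin(\pi js)$, and $C$ has kernel $\min\{s,t\}-st\in[0,s]$. Let $f$ be the comb \eqref{e:comb} for the radius $A=1/h$. Its width $w=\frac14\sin(T/4)$ does not depend on $h$, so each derivative of $f$ is bounded uniformly in $h$. Put $G=G_h=\eta'f$.

The Sobolev embedding, applied to odd periodic extensions, gives $\norm q_{L^k}\le K\norm q$. By Taylor's formula and H\"older's inequality, for $j\le k-1$ the derivative $\D^j\Phi(q)[u_1,\dots,u_j]=\int G^{(j)}(q)u_1\cdots u_j\dd s$ exists and is $K\eta'$-Lipschitz. So for a small constant $\eta'$ we have $\Phi\in\F_k$ and $|G'|\le1$.

Let $J=[0,\omega]$. Then
\[
\norm{1_J}^2=\sum_jj^{2l}\,\frac{2(1-\cos(\pi j\omega))^2}{\pi^2j^2}\le K\sum_jj^{2l}\min\{\omega^2,j^{-2}\}\le K\omega^{2/k},
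\]
and the embedding gives $\norm{1_J}\ge c\,\omega^{1/k}$. The norm is continuous in $\omega$, so we can choose $\omega$ with $A\norm{1_J}=R$. For $R\le h^{-1+1/(2k)}$ this gives
\[
\omega\asymp(hR)^k\le h^{1/2},\qquad\omega A\asymp\En(R)\le h^{-1/2}.
\]
For a small constant $\beta$ let $\Omega=\{\sup_{[0,1]}|v|\le A/4,\ \sup_J|v|\le\beta\}$. Write $v(s)=W_s-sW_1$ with a Brownian motion $W$. The reflection principle gives
\[
\Prob(\Omega^c)\le Ke^{-cA^2}+Ke^{-c\beta^2/\omega}\le K\exp(-c\beta^2h^{-1/2}).
\]

On $\Omega$, run \eqref{e:int} from $(r1_J,v)$ with $r\in[A/2,A]$. The force $S\nabla\Phi(q)=C[G'(q)]$ is bounded by $s$ at the point $s$. So $(q_i(s),v_i(s))$ stays within distance $s$ of its free rotation. For $s\notin J$ this gives $|q_i(s)|\le A/4+1<A/2$, where $G$ vanishes. For $s\in J$ we apply \eqref{e:pert} with $\beta+\omega$ in place of $\beta$. The last term of \eqref{e:dH} is at most $h^2\omega^2$ in absolute value. For $h_0$ so small that $\omega\le\beta$, integration over $J$ yields
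\[
|\Delta H(r1_J,v)-\eta'\omega Q_f(r)|\le K\beta\,\omega A.
\]

Take $y=A1_J$ and $x=(A-w/2)1_J$. Lemma \ref{l:profile} gives $Q_f(A)=0$ and $Q_f(A-w/2)\ge cA$. Fix $\beta$ small enough. Then on $\Omega$ we have $\Delta H(x,v)\ge\mu$ and $\Delta H(y,v)\le\mu/2$, with $\mu=c\,\omega A\asymp\En(R)$.

It follows that $\bar\alpha(x)\le Ke^{-c\En(R)}$, and Lemma \ref{l:crit}(ii) gives the bound on $\tau$. Next, $\norm{x-y}=whR/2$, and $\Lambda(R)\le2h^{k-2}R^k$ because $k\le4$. Hence $\mu\ge c_1\norm{x-y}\Lambda(R)/R$. If $R\le c\,h^{-1+1/k}$, then $\mu\le1$, and Lemma \ref{l:crit}(i) gives the bound on $\rho$. By monotonicity it extends to $R\le h^{-1+1/k}$ with a smaller constant.
\end{proof}

\subsubsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{t:upper}(i)]
As in \citet{pid}, couple synchronously from $x,y\in B_R$. The new distance is at most $(1-\gamma)\norm{x-y}$ if both chains accept, and equals $\norm{x-y}$ if both reject. Given $v$, exactly one accepts with probability $|\alpha(x,v)-\alpha(y,v)|$, and the distance is then at most $KR(1+\norm v)$. By \eqref{e:L2},
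\[
\W(\delta_xP,\delta_yP)\le\big(1-\gamma+(1-\bar\alpha(x))+K\Lambda(R)\big)\norm{x-y}.
\]
Finally, $1-\bar\alpha(x)\le K\Lambda(R)$ by Lemma \ref{l:energy}.
\end{proof}

For part (ii), the chain need not contract while it is far out. It only has to move inwards. By \eqref{e:inward} there is $K_0\ge1$ such that
\begin{equation}\label{e:drift}
\norm{q_n(x,v)}-K_0u\le(1-\gamma)(\norm x-K_0u)\qquad\text{if }u\ge\max\{1,\norm v\}.
\end{equation}
In particular, as long as all velocities have norm at most $u$, where $u\ge1$, the chain stays in the ball of radius $\max\{\norm{X_0},K_0u\}$.

\begin{lemma}\label{l:descent}
Let $r\ge2$ and $\nu\ge\log r$. There is an integer $m\le K\nu e^{K\En(r)}$ such that, for every starting point in $B_r$,
\[
\Prob\big(\norm{X_m}>K\sqrt{\nu+\En(r)}\big)\le e^{-\nu}.
\]
\end{lemma}

\begin{proof}
Since $h^2r^2\le1+\En(r)$, Lemma \ref{l:energy} gives $\alpha\ge a:=e^{-K(1+\En(r))}$ on $B_r\times B_r$. Let $m=\lceil3\nu/(\gamma a)\rceil$. By \eqref{e:tails} we can choose $u=K\sqrt{\nu+\En(r)}\ge1$ with $m\,\Prob(\norm v>u)\le\frac12e^{-\nu}$.

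Put $Z_i=(\norm{X_i}-K_0u)^+$ if the first $i$ velocities have norm at most $u$, and $Z_i=0$ otherwise. By \eqref{e:drift}, $Z_i$ is nonincreasing. If $Z_i>0$, then $u<\norm{X_i}\le r$. Hence $Z_{i+1}\le(1-\gamma)Z_i$ whenever the next uniform variable is at most $a$. Therefore $\E Z_m\le r(1-\gamma a)^m\le\frac12e^{-\nu}$. Markov's inequality gives $\Prob(\norm{X_m}>K_0u+1)\le e^{-\nu}$.
\end{proof}

Near the origin we use the square root of the distance. Concave distances of this kind are familiar from \citet{hsv}, and localization to a ball from \citet{eberle}.

\begin{proof}[Proof of Theorem \ref{t:upper}(ii)]
Let $\nu=K_1\log(R/\varepsilon)$, with $K_1$ large. Once $K_1$ is fixed, we can make $\nu\sqrt h$ as small as we like through the choice of $c$ and $h_0$. The constants $K$ below do not depend on $K_1$.

Apply Lemma \ref{l:descent} with $r=R$. Since $\En(R)\le R\le1/h$, the resulting radius $r_1=K\sqrt{\nu+\En(R)}$ is at most $Kh^{-1/2}$. So $\En(r_1)\le K$. For large $K_1$ we also have $2\le r_1\le e^\nu$, and we apply the lemma again with $r=r_1$. After a deterministic number of steps, at most $K\nu e^{K\En(R)}$, the chain is in $B_{K\sqrt\nu}$ with probability at least $1-2e^{-\nu}$.

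At that time start a second chain $Y$ from $\pi$, and couple the two synchronously for $\lceil12\nu/\gamma\rceil$ steps. Declare failure if either chain starts this stage outside $B_{K\sqrt\nu}$, or as soon as a velocity falls outside that ball. By \eqref{e:tails}, failure has probability at most $4e^{-\nu}$ if $K$ is large. Until failure, both chains have norm at most $K\sqrt\nu$.

For such $x,y,v$, Lemma \ref{l:energy} with $k=2$ gives $1-\alpha(x,v)\le Kh\nu$ and
\[
|\alpha(x,v)-\alpha(y,v)|\le K\min\{h\nu,\sqrt\nu\,\norm{x-y}\}\le Kh^{1/2}\nu^{3/4}\norm{x-y}^{1/2}.
\]
If exactly one chain accepts, the new distance is at most $K\sqrt\nu$. Averaging over $U$, the next states $x',y'$ satisfy
\[
\E\norm{x'-y'}^{1/2}\le\big(1-\tfrac\gamma2+Kh\nu+K\nu\sqrt h\big)\norm{x-y}^{1/2}\le\big(1-\tfrac\gamma4\big)\norm{x-y}^{1/2}.
\]
At the final time $m$ we thus have $\E[\norm{X_m-Y_m}^{1/2};\text{ no failure}]\le K\nu^{1/4}e^{-3\nu}$. Hence $\Prob(\norm{X_m-Y_m}>e^{-\nu})\le Ke^{-\nu}$.

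Let $u^*$ be the largest norm of the $m$ velocities. By \eqref{e:drift}, $\norm{X_m}\le R+K_0(1+u^*)$. By \eqref{e:tails}, $\E[(u^*)^2]\le K(1+\log m)\le K(R+\nu)$. Since $Y_m\sim\pi$, Cauchy--Schwarz gives
\[
\W(\delta_xP^m,\pi)\le e^{-\nu}+K(R+\nu)e^{-\nu/2}
\]
for every starting point $x\in B_R$. This is at most $\varepsilon$ if $K_1$ is large.
\end{proof}

\subsubsection{Proof for the Integration Time}
The force $q+S\nabla\Phi(q)$ need not be a gradient in $\Hs^l$. The example exploits its rotational part.

\begin{proof}[Proof of Proposition \ref{p:time}]
In this proof constants depend only on $S$. Choose $\sigma_i>\sigma_j$ and put $\vartheta=(\sigma_i^2-\sigma_j^2)/(\sigma_i^2+\sigma_j^2)$. On the plane spanned by $e_i$ and $e_j$ let
\[
N=\begin{pmatrix}1&1+\vartheta\\1-\vartheta&1\end{pmatrix},\qquad A=\zeta I+aN,\qquad u=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Then $S^{-1}N$ is symmetric and positive definite, and $\ip{Nz}z\ge0$ for all $z$. Let $\Phi$ be the quadratic form with Hessian $S^{-1}(A-I)$ on the plane and zero on its complement. There are constants $a_0\ge1$ and $c_0>0$ such that $\Phi$ has all the required properties when $a_0\le a\le c_0L$.

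On the plane the exact dynamics are $\ddot q=-Aq$. If $x-y$ lies in the plane, the two transition laws are translates of each other. Their distance is therefore $\norm{\cos(T\sqrt A)(x-y)}$, with the cosine defined by its power series.

We have $\ip{Nu}u=0$, $\norm{Nu}^2=\vartheta^2$ and $\ip{N^2u}u=-\vartheta^2$. For $aT^2\le c_2$, a small constant, the series gives
\begin{align*}
\norm{\cos(T\sqrt A)u}^2&=1-T^2\ip{Au}u+T^4\big(\tfrac14\norm{Au}^2+\tfrac1{12}\ip{A^2u}u\big)+O(a^3T^6)\\
&\ge1-\zeta T^2+\tfrac1{12}\vartheta^2a^2T^4.
\end{align*}
Let $t_0=\min\{c_2/a_0,\vartheta^2c_2^2/12\}$ and $L_0\ge a_0/c_0$.

If $T^2\le t_0$, take $a=\min\{c_0L,c_2/T^2\}\ge a_0$. When $a=c_2/T^2$, the bound is at least $1$. When $a=c_0L$, it equals $1-\zeta T^2+cL^2T^4$. This is always at least $1-\zeta^2/(4cL^2)$, and it is at least $1$ if $T^2\ge\zeta/(cL^2)$.

If $T^2>t_0$, use the eigenvalue $\xi=1+\sqrt{1-\vartheta^2}$ of $N$. For large $L_0$, the number $T\sqrt{\zeta+a\xi}$ sweeps an interval of length at least $\pi$ as $a$ ranges over $[a_0,c_0L]$. For some such $a$, the matrix $\cos(T\sqrt A)$ has an eigenvalue $\pm1$, and so $\rho_{\rm ex}\ge1$.
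\end{proof}

\section{Conclusion}
As statements about one-step contraction, the theorems of \citet{pid} have the optimal order of $h$ in terms of $R$ and, for exact pHMC, the optimal order of $T$ in terms of $\zeta$ and $L$. More smoothness relaxes the step size restriction to $R^{-3/2}$ and no further. Fast convergence persists after contraction fails, up to $h\asymp R^{-k/(k-1)}$, and beyond that scale exponentially long traps appear.

These are worst-case results for a fixed prior, and the bad starting points are atypical under $\pi$. The comb is tuned to a deterministic step size. We have not determined the thresholds for randomized step sizes, or their optimal dependence on the trace of the prior covariance.

\begin{thebibliography}{99}
\bibitem[Beskos et al.(2011)]{beskos} A. Beskos, F. J. Pinski, J. M. Sanz-Serna and A. M. Stuart. Hybrid Monte Carlo on Hilbert spaces. \emph{Stochastic Process. Appl.} 121:2201--2230, 2011.
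\bibitem[Bou-Rabee and Eberle(2019)]{be} N. Bou-Rabee and A. Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. arXiv:1909.07962, 2019.
\bibitem[Bou-Rabee et al.(2020)]{bez} N. Bou-Rabee, A. Eberle and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 30:1209--1250, 2020.
\bibitem[Bou-Rabee and Oberd\"orster(2023)]{bo} N. Bou-Rabee and S. Oberd\"orster. Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime. arXiv:2308.04634, 2023.
\bibitem[Brown and Jones(2022)]{bj} A. Brown and G. L. Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955, 2022.
\bibitem[Chen and Vempala(2019)]{cv} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.
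\bibitem[Chewi et al.(2020)]{chewi} S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810, 2020.
\bibitem[Eberle(2014)]{eberle} A. Eberle. Error bounds for Metropolis--Hastings algorithms applied to perturbations of Gaussian measures in high dimensions. \emph{Ann. Appl. Probab.} 24:337--377, 2014.
\bibitem[Glatt-Holtz and Mondaini(2020)]{ghm} N. E. Glatt-Holtz and C. F. Mondaini. Mixing rates for Hamiltonian Monte Carlo algorithms in finite and infinite dimensions. arXiv:2003.07980, 2020.
\bibitem[Hairer et al.(2014)]{hsv} M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} 24:2455--2490, 2014.
\bibitem[Lee et al.(2021)]{lst} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.
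\bibitem[Novak(1988)]{novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.
\bibitem[Pidstrigach(2020)]{pid} J. Pidstrigach. Convergence of preconditioned Hamiltonian Monte Carlo on Hilbert spaces. arXiv:2011.08578, 2020.
\end{thebibliography}
\end{document}
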